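\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bA}{{\bf A}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\hr}{\widehat{\bf r}}
\newcommand{\hg}{\widehat{\bf g}}
\newcommand{\hS}{\widehat{\bf S}}
\newcommand{\hW}{\widehat{\bf W}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
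\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[ML($n$)BiCGStab with Random Shadow Vectors]{ML($n$)BiCGStab with Random Shadow Vectors: The Three Types of Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the two ML($n$)BiCGStab algorithms, run in exact arithmetic with random shadow vectors, avoid breakdown with probability one. For the underlying ML($n$)BiCG method, we extend Yeung's criterion from one real shadow vector to every $n$ and every real or complex matrix, and we allow some shadow vectors to be prescribed. We then treat the breakdown caused by the minimization steps, without perturbing their parameters. Suppose that all the shadow vectors are random and that the affine Krylov space contains a solution. With complex shadow vectors, the algorithms almost surely find that solution. With real data and real shadow vectors the same is true, unless the very first minimization step fails for every choice of the shadow vectors. The case $n=1$ is BiCGStab. Under the same assumptions, minimizing polynomials of degree $\ell$, as used in BiCGStab($\ell$), almost surely have full degree if the shadow vectors are complex or $\ell$ is even.
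\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The residuals of BiCGStab \cite{van} have the product form $\phi_k(\bA)\pi_k(\bA)\br_0$, in which $\pi_k$ is the residual polynomial of BiCG \cite{fletcher} and
\begin{equation}\label{eq:phi}
\phi_0(\lambda)=1,\qquad \phi_j(\lambda)=(1+\rho_j\lambda)\,\phi_{j-1}(\lambda).
\end{equation}
Each $\rho_j$ minimizes the $2$-norm of the new residual. BiCGStab($\ell$) \cite{SF} uses minimizing factors of degree $\ell$ instead. The ML($n$)BiCGStab method of Yeung and Chan \cite{YC} keeps (\ref{eq:phi}) and replaces BiCG by ML($n$)BiCG, which has $n$ shadow vectors $\bq_1,\ldots,\bq_n$. One factor is then appended to $\phi$ in every cycle of $n$ iterations. Yeung \cite{Y} derived two algorithms, which append it in the first and in the last iteration of a cycle, respectively. The second belongs to the IDR($n$) family \cite{SvG}.

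These algorithms can break down in three ways. The Lanczos process may fail, a pivot may vanish, or a minimization step may fail to give a nonzero $\rho_j$. The first two types come from ML($n$)BiCG and are governed by moment determinants. Joubert \cite{joubert} used these determinants to study BiCG with a random initial guess. For a fixed initial guess, a real system and a single Gaussian shadow vector, Yeung \cite[Theorem 3.1]{Y} proved that they are all nonzero almost surely if and only if $\chi(0)\ne0$, where $\chi$ is the minimal polynomial of $\br_0$ with respect to $\bA$. He suggested that this should extend to complex systems and to all $n$, and credited the non-defective case to Sonneveld and van Gijzen. Related generic rank results for Hankel and block Hankel matrices are known in computer algebra \cite{EK,kaltofen}.

The third type is different. The parameter $\rho_j$ depends nonlinearly on all the earlier ones, and random shadow vectors do not always help: if $\bA$ is real and skew-symmetric, then $\rho_1=0$ for all real shadow vectors. The effects of this breakdown and remedies for it have been studied in \cite{GM,SF,SV}. The almost sure statement in \cite[Corollary 4.1]{Y} is for $n=1$ and for a modified algorithm, which adds noise to every $\rho_j$. We know of no earlier criterion for the unmodified algorithm, even for BiCGStab.

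In this paper we give necessary and sufficient conditions that cover all three types. Arithmetic is exact throughout, and ``random'' refers to any distribution with a density. We first prove the extension suggested in \cite{Y}, in a form that also allows prescribed shadow vectors such as the usual $\bq_1=\br_0$ (Theorem \ref{thm:bicg}). Our main result, Theorem \ref{thm:main}, concerns the unmodified algorithms with all $n$ shadow vectors random. Let $i=1$ for the first algorithm and $i=n$ for the second. Then the algorithm almost surely finds a solution without breakdown if and only if $\chi(0)\neq0$ and we are not in the following situation: the system and the shadow vectors are real, $\deg\chi>i$, and
\[
\bu^T\bA\bu=0\quad\mbox{for all }\bu\in\spn\{\br_0,\bA\br_0,\ldots,\bA^i\br_0\}.
\]
Thus, when $\chi(0)\ne0$, only the first minimization step can be an obstruction. We also show that there is no such obstruction for minimizing factors of even degree (Theorem \ref{thm:even}).

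The proofs make use of breakdowns. Near suitable breakdowns of the Lanczos process, the residual polynomials stay almost constant for as many steps as we wish and then make a controlled jump. In the limit, the minimization steps become a restarted minimal residual iteration, which can be analyzed directly. The construction rests on the classical link between the Lanczos process, Pad\'e approximation and polynomial division; see Gutknecht \cite{gut}.

The paper is arranged as follows. In \S\ref{sec:not}, we fix notation. In \S\ref{sec:bicg}, we treat ML($n$)BiCG. The limits of its residual polynomials are constructed in \S\ref{sec:lim} and applied to ML($n$)BiCGStab in \S\ref{sec:stab}. Consequences for related methods and for implementations are given in \S\ref{sec:rel} and \S\ref{sec:impl}, and \S\ref{sec:con} lists what remains open. Results and algorithms of \cite{Y} are cited by their numbers in the arXiv version.

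\section{Notation and Definitions}\label{sec:not}

Let $\F$ be $\R$ or $\C$. We consider a system $\bA\bx={\bf b}$ with $\bA\in\F^{N\times N}$ and ${\bf b}\in\F^N$, an initial guess $\bx_0\in\F^N$ with $\br_0={\bf b}-\bA\bx_0\ne{\bf 0}$, and shadow vectors $\bQ=[\bq_1,\ldots,\bq_n]\in\F^{N\times n}$. The matrix $\bA$ may be singular or defective. A real system with complex shadow vectors belongs to the case $\F=\C$.

Let $\cP_m$ be the space of polynomials over $\F$ of degree at most $m$, and let $\cK_m(\bA,\by)=\{h(\bA)\by: h\in\cP_{m-1}\}$. The \emph{grade} of $\by$ is the degree of its minimal polynomial with respect to $\bA$. We write $\chi$ for the monic minimal polynomial of $\br_0$, and set
\[
\nu=\deg\chi,\qquad \cK_m=\cK_m(\bA,\br_0),\qquad \cK=\cK_\nu .
\]
For a nonzero polynomial $h$, the minimal polynomial of $h(\bA)\br_0$ is $\chi/\gcd(h,\chi)$. Hence
\begin{equation}\label{eq:grade}
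\mbox{the grade of }h(\bA)\br_0\mbox{ is at least }\nu-\deg h .
\end{equation}
If $v$ is coprime to $\chi$, then $v(\bA)$ is invertible on $\cK$, and $v(\bA)^{-1}$ denotes this inverse. The condition $\chi(0)\ne0$ says that $\bA$ is invertible on $\cK$. It also says that $\bx_0+\cK$ contains a solution, because $\bx_0+h(\bA)\br_0$ is a solution exactly when $\chi$ divides $1-\lambda h(\lambda)$.

The \emph{real coordinates} of $\bQ$ are its entries if $\F=\R$, and their real and imaginary parts if $\F=\C$. We call $\bQ$ \emph{random} if these coordinates have a joint density. A set of matrices $\bQ$ is \emph{thin} if it lies in the zero set of a nonzero polynomial in the real coordinates. Finite unions of thin sets are thin. A thin set has probability zero, and its complement is dense. The same terms apply to a subset of the columns of $\bQ$.

\section{The ML($n$)BiCG Method}\label{sec:bicg}

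\subsection{The Method}
With the index functions $g_n(k)=\lfloor (k-1)/n\rfloor$ and $r_n(k)=k-ng_n(k)$ of \cite{Y}, put
\[
\bp_k=(\bA^H)^{g_n(k)}\bq_{r_n(k)},\qquad \cB_k=\spn\{\bp_1,\ldots,\bp_k\}.
\]
The moment matrices are
\[
\hW_l=\big[\bp_s^H\bA^{t-1}\br_0\big]_{s,t=1}^l,\qquad
\hS_l=\big[\bp_s^H\bA^{t}\br_0\big]_{s,t=1}^l ,
\]
and we set
\[
D(\bQ)=\prod_{l=1}^{\nu}\det(\hW_l)\det(\hS_l).
\]
ML($n$)BiCG \cite[Algorithm 3.1]{Y} computes residuals $\hr_k$ and direction vectors $\hg_k$. Its only divisors are the numbers $\bp_{k+1}^H\bA\hg_k$. We need the following facts.

\begin{proposition}[{\cite[Proposition 3.1]{Y}}]\label{prop:Y}
Suppose that $D(\bQ)\ne0$. Then ML($n$)BiCG runs for $\nu$ iterations without zero division, and $\hr_\nu={\bf 0}$. Moreover, for $0\le k\le\nu-1$,
\begin{enumerate}
\item[(a)] $\hr_k=\pi_k(\bA)\br_0\perp\cB_k$, where $\pi_k\in\cP_k$ and $\pi_k(0)=1$;
\item[(b)] $\bA\hg_k\perp\cB_k$ and $\bp_{k+1}^H\bA\hg_k\ne0$.
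\end{enumerate}
\end{proposition}

By Cramer's rule, the coefficients of $\det(\hS_k)\,\pi_k$ are polynomials of degree at most $k$ in the real coordinates of $\bQ$.

\subsection{Breakdown Probability}
Our first lemma shows that several shadow vectors can imitate a single one.

\begin{lemma}\label{lem:conf}
Let $\bq\in\F^N$ and ${\mathcal R}\subseteq\{1,\ldots,n\}$. For $\varepsilon>0$, put $\bq_s=\exp(\varepsilon s\bA^H)\bq$ for $s\in{\mathcal R}$. Fix $k$, and let $m$ be the number of indices $l\le k$ with $r_n(l)\in{\mathcal R}$. Then there are $m$ linear combinations of the corresponding vectors $\bp_l$ that tend to $\bq,\bA^H\bq,\ldots,(\bA^H)^{m-1}\bq$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let ${\bf f}(\tau)=\exp(\tau\bA^H)\bq$. The vectors in question are $\bp_l={\bf f}^{(g_n(l))}(\varepsilon r_n(l))$. At each node $\varepsilon s$, the orders of the derivatives that occur are consecutive and start from $0$. These vectors are therefore Hermite interpolation data for ${\bf f}$ at $m$ nodes in $[0,n\varepsilon]$, counted with multiplicity. For $0\le t<m$, the divided difference of ${\bf f}$ on the first $t+1$ nodes is a linear combination of the data. It tends to ${\bf f}^{(t)}(0)/t!=(\bA^H)^t\bq/t!$.
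\end{proof}

Fix a vector $\bq_0\in\F^N$ with $\bq_0^H\bA^t\br_0=0$ for $0\le t\le\nu-2$ and $\bq_0^H\bA^{\nu-1}\br_0=1$. If $w\in\cP_{\nu-1}$ has exact degree $e$, then $\bq_0^H\bA^tw(\bA)\br_0$ is zero for $t<\nu-1-e$ and nonzero for $t=\nu-1-e$. Thus, for $w\in\cP_{\nu-1}$ and $1\le k\le\nu$,
\begin{equation}\label{eq:q0}
w(\bA)\br_0\perp\cK_k(\bA^H,\bq_0)\iff w\in\cP_{\nu-1-k},
\end{equation}
where $\cP_{-1}=\{0\}$.

\begin{lemma}\label{lem:wron}
Let $\cV$ be a subspace of $\cK$ of dimension $m\ge1$. There is a $\bq\in\F^N$ such that no nonzero vector of $\cV$ is orthogonal to $\cK_m(\bA^H,\bq)$.
\end{lemma}

\begin{proof}
Let $\by_1,\ldots,\by_m$ be a basis of $\cV$, and let $f_s(\tau)=\bq_0^H\exp(\tau\bA)\by_s$. By (\ref{eq:q0}) with $k=\nu$, no nonzero vector of $\cK$ is orthogonal to all the vectors $(\bA^H)^t\bq_0$. Hence $f_1,\ldots,f_m$ are linearly independent. The Wronskian of linearly independent analytic functions does not vanish identically \cite{bocher}. Choose a real $\tau$ at which it is nonzero, and put $\bq=\exp(\tau\bA^H)\bq_0$. Then the matrix with entries $\bq^H\bA^{t-1}\by_s=f_s^{(t-1)}(\tau)$, $1\le s,t\le m$, is nonsingular.
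\end{proof}

For $\cI\subseteq\{1,\ldots,n\}$, let $\hW_l^{\cI}$ and $\hS_l^{\cI}$ consist of those rows $s$ of $\hW_l$ and $\hS_l$ for which $r_n(s)\in\cI$. They involve only the shadow vectors with indices in $\cI$.

\begin{theorem}\label{thm:bicg}
Let $n\ge1$ and $\F=\R$ or $\C$. Let the shadow vectors with indices in $\cI$ be prescribed, and let the others be jointly random. Then $Prob\,(D(\bQ)=0)=0$ if and only if
\begin{enumerate}
\item[(a)] $\chi(0)\ne0$, and
\item[(b)] $\hW_l^{\cI}$ and $\hS_l^{\cI}$ have linearly independent rows for $1\le l\le\nu$.
\end{enumerate}
If (a) or (b) fails, then $D(\bQ)=0$ for every value of the random vectors.
\end{theorem}

\begin{proof}
If $\chi(0)=0$, then $\bA\br_0,\ldots,\bA^\nu\br_0$ are linearly dependent, so $\hS_\nu$ is singular. If (b) fails, some moment matrix has dependent rows.

Now assume (a) and (b), and fix $l\le\nu$. Let ${\mathcal U}=\cK_l$ when considering $\hW_l$, and ${\mathcal U}=\bA\cK_l$ when considering $\hS_l$. By (a), $\dim{\mathcal U}=l$. The matrix is nonsingular exactly when no nonzero vector of ${\mathcal U}$ is orthogonal to $\cB_l$. Put
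\[
\cV=\{\by\in{\mathcal U}:\ \by\perp\bp_s\mbox{ for all }s\le l\mbox{ with }r_n(s)\in\cI\}.
\]
By (b), the dimension $m$ of $\cV$ is the number of the remaining indices $s\le l$. If $m=0$, the matrix is nonsingular. Otherwise take $\bq$ from Lemma \ref{lem:wron}, and choose the shadow vectors that are not prescribed as in Lemma \ref{lem:conf}. For small $\varepsilon$, no nonzero vector of $\cV$ is orthogonal to the $m$ linear combinations in that lemma. The matrix is then nonsingular.

So each factor of $D$ is a nonzero polynomial in the real coordinates of the random vectors, and the zero set of $D$ is thin.
\end{proof}

\begin{corollary}\label{cor:bicg}
Let $\bQ$ be random. If $\bx_0+\cK$ contains a solution, then ML($n$)BiCG almost surely finds it without zero division.
\end{corollary}

\noindent{\it Remarks}:
\begin{enumerate}
\item[(i)] Theorem 3.1 of \cite{Y} is the case where $n=1$, $\F=\R$, $\cI$ is empty and $\bq_1$ is Gaussian.
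\item[(ii)] Let $\cI$ be empty and $\chi(0)=0$. Since $\dim\bA\cK_l=l$ for $l<\nu$, the proof shows that $\det(\hS_\nu)$ is almost surely the only factor of $D$ that vanishes.
\end{enumerate}

\section{Limits of Residual Polynomials}\label{sec:lim}

In this section $\chi(0)\ne0$, and no shadow vector is prescribed. The set $\cG_0=\{\bQ: D(\bQ)\ne0\}$ is then open, and its complement is thin. We fix indices
\[
0=k_0<k_1<\cdots<k_j\le\nu-1
\]
and ask which limits the polynomials $\pi_{k_1},\ldots,\pi_{k_j}$ can have simultaneously.

\subsection{Notation and Definitions}
Let
\[
\cN_k(\bQ)=\{h\in\cP_k:\ h(\bA)\br_0\perp\cB_k\}.
\]
This is the null space of a $k\times(k+1)$ matrix. We call $k$ \emph{regular} for $\bQ$ if $\cN_k(\bQ)$ is a line, that is, if this matrix has rank $k$. Regularity persists under small changes of $\bQ$, and the line depends continuously on $\bQ$. If $\bQ\in\cG_0$ and $k<\nu$, then $\cN_k(\bQ)=\spn\{\pi_k\}$. We write $\cN_k(\bq)$ for the same space in the case of a single shadow vector $\bq$.

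A tuple in $\cP_{k_1}\times\cdots\times\cP_{k_j}$ is \emph{attainable} if it is a limit of tuples
\[
(c_1\pi_{k_1},\ldots,c_j\pi_{k_j}),\qquad c_1,\ldots,c_j\in\F,\quad \bQ\in\cG_0 .
\]
The set of attainable tuples is closed, and it is invariant under scaling of each entry. By continuity, it is unchanged if $\cG_0$ is replaced by a dense subset of $\cG_0$.

\begin{lemma}\label{lem:one}
Let $\bq\in\F^N$ be such that $\cN_{k_1}(\bq),\ldots,\cN_{k_j}(\bq)$ are lines. Then, for every $n$, each tuple in $\cN_{k_1}(\bq)\times\cdots\times\cN_{k_j}(\bq)$ is attainable.
\end{lemma}

\begin{proof}
Choose all $n$ shadow vectors as in Lemma \ref{lem:conf}. For small $\varepsilon$, each $k_l$ is regular for $\bQ$, and $\cN_{k_l}(\bQ)\to\cN_{k_l}(\bq)$ as $\varepsilon\to0$. Since $\cG_0$ is dense, this $\bQ$ can be moved into $\cG_0$ with an arbitrarily small change of the lines.
\end{proof}

\subsection{Stagnation Followed by a Jump}
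Let $\xi\in\cP_{k_1}$ be coprime to $\chi$, and fix $\tilde\xi$ with $\tilde\xi\xi\equiv1\pmod\chi$. For a polynomial $v$, define the shadow vector
\[
\bq(v)=\big(v(\bA)\tilde\xi(\bA)\big)^H\bq_0 .
\]
Applying (\ref{eq:q0}) to the remainder $w$ of $v\tilde\xi h$ modulo $\chi$, we find for $h\in\cP_k$ and $1\le k<\nu$ that
\begin{equation}\label{eq:cong}
h\in\cN_k(\bq(v))\iff vh\equiv w\xi\pmod\chi\ \mbox{ for some }w\in\cP_{\nu-1-k}.
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $\xi\in\cP_{k_1}$ be coprime to $\chi$, and let $v$ be coprime to $\xi$.
\begin{enumerate}
\item[(a)] If $k_1\le k<\nu$ and $v$ has exact degree $\nu-1-k$, then $\cN_k(\bq(v))=\spn\{\xi\}$.
\item[(b)] If $j\ge2$, $v\in\cP_{\nu-1-k_{j-1}}$ and $\cN_{k_j}(\bq(v))$ is a line spanned by $\eta$, then $(\xi,\ldots,\xi,\eta)$ is attainable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both sides of the congruence in (\ref{eq:cong}) have degree less than $\nu$, so it reads $vh=w\xi$. Then $v$ divides $w$. Since $\deg w\le\deg v$, we get $w=cv$ and $h=c\xi$ with $c\in\F$.

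(b) Put $v_j=v$, and define successively
\[
v_l=v_{l+1}+\varepsilon_l\lambda^{\nu-1-k_l},\qquad l=j-1,\ldots,1 .
\]
At each stage choose $\varepsilon_l$ so that $v_l$ has exact degree $\nu-1-k_l$. Choose it so small that $v_l$ is coprime to $\xi$, that $k_{l+1},\ldots,k_j$ are still regular for $\bq(v_l)$, and that their lines move as little as we please. By (a), $k_l$ is now regular as well, with line $\spn\{\xi\}$. In the end all the indices are regular for $\bq(v_1)$, and their lines are arbitrarily close to those spanned by $\xi,\ldots,\xi,\eta$. Lemma \ref{lem:one} and closedness finish the proof.
\end{proof}

\begin{proposition}\label{prop:att}
If $j=1$, every $\eta\in\cP_{k_1}$ is attainable. For every $j\ge1$, the tuple $(\xi,\ldots,\xi,\eta)$ is attainable in each of the following cases.
\begin{enumerate}
\item[(a)] $k_j\le\nu-2$, and $\xi,\eta\in\omega\cP_1$ for some $\omega\in\cP_{k_1-1}$.
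\item[(b)] $k_j=\nu-1$, $\xi\in\cP_{k_1}$, $\eta\in\cP_{\nu-1}$, and $v\eta\equiv\xi\pmod\chi$ for some $v\in\cP_{k_j-k_{j-1}}$ coprime to $\chi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j=1$, Lemmas \ref{lem:one} and \ref{lem:freeze}(a) show that every polynomial in $\cP_{k_1}$ coprime to $\chi$ is attainable, and such polynomials are dense. From now on let $j\ge2$.

In case (b), $\eta$ depends continuously on $\xi$ for fixed $v$. We may therefore assume that $\xi$ is coprime to $\chi v$. The polynomial $w$ in (\ref{eq:cong}) is a constant when $k=\nu-1$. Hence $\cN_{\nu-1}(\bq(v))=\spn\{\eta\}$, and Lemma \ref{lem:freeze}(b) applies.

In case (a), closedness and scaling allow us to assume that $\omega$ is monic of degree $k_1-1$, that $\xi=(\lambda-a)\omega$ is coprime to $\chi$, that $\omega(a)\ne0$, and that $\eta=\xi+\theta\omega$ with $\theta\ne0$. Put
\[
d=\nu-k_j\ge2,\qquad m=k_j-k_1\ge1 .
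\]
Fix a monic $v_0$ of degree $d-2$ coprime to $\xi$. For a large real $T$, let
\[
v=(\lambda-T)(\lambda-z)v_0,\qquad z=a+\delta\,T^{-m-1},\qquad
\delta=\frac{\chi(a)}{\theta\,v_0(a)\,\omega(a)}\ne0 .
\]
Then $v$ is coprime to $\xi$, and $\deg v=d\le\nu-1-k_{j-1}$.

For $k=k_j$, the congruence in (\ref{eq:cong}) reads $vh-w\xi=c\chi$ with $c\in\F$ and $w\in\cP_{d-1}$. If $c=0$, then $v$ divides $w$, which forces $w=h=0$. So the solutions $(h,w)$ form a space of dimension at most one, and $k_j$ is regular for $\bq(v)$.

We now exhibit the solution with $c=1$. Write $\chi=E\xi+R$ with $\deg R<k_1$, so that $E$ is monic of degree $d+m$. Let $\beta$ be the quotient of $E$ on division by $v$, and let $\gamma\in\cP_{k_1-1}$ satisfy $v\gamma\equiv\chi\pmod\xi$. Then $h_T=\beta\xi+\gamma$ has degree $k_j$, and
\[
vh_T-\chi=(v\beta-E)\xi+(v\gamma-R)
\]
is a multiple of $\xi$ of degree at most $d-1+k_1$. Thus $h_T$ spans $\cN_{k_j}(\bq(v))$. By Lemma \ref{lem:freeze}(b), the tuple $(\xi,\ldots,\xi,T^{-m}h_T)$ is attainable.

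It remains to let $T\to\infty$. The quotient $E_z$ of $E$ on division by $(\lambda-z)v_0$ is monic of degree $m+1$, and its coefficients stay bounded. Hence
\[
T^{-m}\beta(\lambda)=T^{-m}\,\frac{E_z(\lambda)-E_z(T)}{\lambda-T}\longrightarrow1
\]
coefficientwise. The inverse of $v$ modulo $\omega$ is $O(1/T)$, so the remainder of $\gamma$ modulo $\omega$ tends to zero. Finally,
\[
T^{-m}\gamma(a)=\frac{T^{-m}\chi(a)}{(a-T)(a-z)v_0(a)}\longrightarrow\frac{\chi(a)}{\delta\,v_0(a)}=\theta\,\omega(a).
\]
A polynomial in $\cP_{k_1-1}$ is determined by its remainder modulo $\omega$ and its value at $a$. Therefore $T^{-m}\gamma\to\theta\omega$, and $T^{-m}h_T\to\xi+\theta\omega=\eta$.
\end{proof}

\section{The ML($n$)BiCGStab Method}\label{sec:stab}

We first study the minimization steps for an arbitrary schedule and for factors of any degree $\ell\ge1$. The standing assumptions of \S\ref{sec:lim} remain in force until \S\ref{sec:two}, where we return to the algorithms.

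\subsection{The Minimization Steps}
For $\bu\in\cK$, define
\[
\Gamma(\bu)=\det\big[(\bA^s\bu)^H\bA^t\bu\big]_{s,t=1}^{\ell},\qquad
\Delta(\bu)=\det\big[(\bA^s\bu)^H\bA^{t-1}\bu\big]_{s,t=1}^{\ell}.
\]
Since $\bA$ is invertible on $\cK$, we have $\Gamma(\bu)>0$ exactly when $\bu$ has grade at least $\ell$. In that case a unique $\psi_\bu\in\cP_\ell$ with $\psi_\bu(0)=1$ minimizes $\|\psi_\bu(\bA)\bu\|_2$. By the normal equations, its coefficients are polynomials in $\bu$ and $\bar\bu$ divided by $\Gamma(\bu)$, and the coefficient of $\lambda^\ell$ is $(-1)^\ell\Delta(\bu)/\Gamma(\bu)$. Note that $\Delta(\bu)\ne0$ implies $\Gamma(\bu)>0$. So $\Delta(\bu)\ne0$ means precisely that the minimizer is unique and has exact degree $\ell$. For $\ell=1$,
\[
\psi_\bu(\lambda)=1+\rho(\bu)\lambda,\qquad
\rho(\bu)=-\frac{\Delta(\bu)}{\Gamma(\bu)}=-\frac{(\bA\bu)^H\bu}{\|\bA\bu\|_2^2}.
\]

Fix a schedule
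\begin{equation}\label{eq:sched}
0=k_0<k_1<\cdots<k_J\le\nu-1,\qquad k_j-k_{j-1}\ge\ell\quad(1\le j\le J).
\end{equation}
For $\bQ\in\cG_0$, put $\phi_0=1$ and
\begin{equation}\label{eq:proc}
\bu_{k_j}=\phi_{j-1}(\bA)\,\hr_{k_j},\qquad \phi_j=\psi_{\bu_{k_j}}\phi_{j-1}.
\end{equation}
We say that the $j$th minimization \emph{succeeds} if the earlier ones have succeeded and $\Delta(\bu_{k_j})\ne0$.

We compare (\ref{eq:proc}) with the restarted minimal residual iteration. For $\xi\in\cP_{k_1}$, put $\phi_0^\xi=1$ and
\begin{equation}\label{eq:mr}
\by_l=\phi_l^\xi(\bA)\,\xi(\bA)\br_0,\qquad \phi_{l+1}^\xi=\psi_{\by_l}\phi_l^\xi ,
\end{equation}
as long as $\by_l$ has grade at least $\ell$. The factors in (\ref{eq:mr}) are allowed to have degree less than $\ell$.

\begin{lemma}\label{lem:alt}
Let $1\le j\le J$, and suppose that the first $j-1$ minimizations succeed outside a thin set. Then either the $j$th also succeeds outside a thin set, or
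\begin{equation}\label{eq:bad}
\Delta\big(\phi_{j-1}^\xi(\bA)\,\eta(\bA)\br_0\big)=0
\end{equation}
for every attainable $j$-tuple $(\xi,\ldots,\xi,\eta)$ such that $\by_0,\ldots,\by_{j-2}$ have grade at least $\ell$.
\end{lemma}

\begin{proof}
Let $\cG\subseteq\cG_0$ be the set on which the first $j-1$ minimizations succeed. On $\cG$, the function $\Delta(\bu_{k_j})$ is a quotient of two polynomials in the real coordinates of $\bQ$, and the denominator does not vanish. If the numerator is a nonzero polynomial, the first alternative holds.

Otherwise $\Delta(\bu_{k_j})=0$ on $\cG$. Since $\cG$ is dense, there is a sequence of matrices in $\cG$ along which multiples of $\pi_{k_1},\ldots,\pi_{k_{j-1}}$ tend to $\xi$ and multiples of $\pi_{k_j}$ tend to $\eta$. The map $\bu\mapsto\psi_\bu$ is continuous where $\Gamma(\bu)>0$, and $\psi_{c\bu}=\psi_\bu$ for $c\ne0$. By induction on $l$, it follows that $\phi_l\to\phi_l^\xi$ along this sequence for $l\le j-1$. Since $\Delta$ is continuous and $\Delta(c\bu)=|c|^{2\ell}\Delta(\bu)$, we obtain (\ref{eq:bad}).
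\end{proof}

\subsection{Complex Shadow Vectors or Even Degree}

\begin{lemma}\label{lem:nonzero}
Suppose that $\F=\C$ or that $\ell$ is even. Let $\by\in\cK$ have grade at least $\ell+1$. Then
\begin{enumerate}
\item[(a)] $\Delta((\bA-a\bI)\by)\ne0$ for some $a\in\F$;
\item[(b)] $\Delta(v(\bA)^{-1}\by)\ne0$ for some $v\in\cP_\ell$ coprime to $\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\bu_a=(\bA-a\bI)\by$. If $\F=\C$, then $\Delta(\bu_a)$ is a polynomial in $a$ and $\bar a$. Its coefficient of $a^0\bar a^\ell$ is $(-1)^\ell\Gamma(\by)\ne0$, so it does not vanish identically.

Now let $\F=\R$ and let $\ell$ be even. Let $\bH$ be the compression of $\bA$ to $\cE=\cK_{\ell+1}(\bA,\by)$, that is, $\bA$ followed by the orthogonal projection onto $\cE$. Then $h(\bH)\by=h(\bA)\by$ for $h\in\cP_\ell$, so $\by$ is a cyclic vector of $\bH$. Let $\theta$ be the characteristic polynomial of $\bH$, and put
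\[
\cE_a=\cK_\ell(\bA,\bu_a)=\{h(\bH)\by:\ h\in\cP_\ell,\ h(a)=0\}.
\]
This is a hyperplane in $\cE$, and it is the range of $\bH-a\bI$ when $\theta(a)=0$. Moreover, $\Delta(\bu_a)=0$ if and only if $\bH\bx\perp\cE_a$ for some nonzero $\bx\in\cE_a$.

Suppose that $\theta(0)\ne0$. Since $\deg\theta=\ell+1$ is odd, $\theta$ has a real root $a$. Then $\cE_a$ is invariant under the nonsingular operator $\bH$, and no such $\bx$ exists.

Suppose that $\theta(0)=0$. The range of $\bH$ is $\cE_0$, and its null space is spanned by $\theta_1(\bH)\by$, where $\theta_1=\theta/\lambda$. For $a$ near $0$, the normal line to $\cE_a$ in $\cE$ is not contained in $\cE_0$. Thus $\bH\bx\perp\cE_a$ forces $\bH\bx={\bf 0}$. But $\theta_1(\bH)\by\in\cE_a$ only if $\theta_1(a)=0$. Hence $\Delta(\bu_a)\ne0$ for all small $a\ne0$.

(b) Let $\mu$ be the monic minimal polynomial of $\by$. For small real $c\ne0$, the polynomial $\mu-c$ is coprime to $\chi$. Because $\F=\C$ or $\ell$ is even, it factors over $\F$ as $v_ch_c$, with both factors monic and $\deg v_c=\ell$. Their roots are bounded, so along some sequence $c\to0$ we have $v_c\to v$ and $h_c\to h$, where $vh=\mu$. Now
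\[
-c\,v_c(\bA)^{-1}\by=h_c(\bA)\by\longrightarrow\bu:=h(\bA)\by ,
\]
and $\bu$ has minimal polynomial $v$. The matrix $\bV=[\bu,\ldots,\bA^{\ell-1}\bu]$ therefore has full column rank, and $\bA\bV=\bV{\bf C}$ for some ${\bf C}$. This ${\bf C}$ is nonsingular, since $\bA$ is invertible on $\cK$. Hence $\Delta(\bu)=\det({\bf C}^H\bV^H\bV)\ne0$. By continuity, $v_c$ has the required property for $c$ far enough along the sequence.
\end{proof}

\begin{theorem}\label{thm:even}
Let $\chi(0)\ne0$ and $n\ge1$, and suppose that $\F=\C$ or that $\ell$ is even. For every schedule (\ref{eq:sched}), all $J$ minimizations succeed for all $\bQ$ outside a thin set.
\end{theorem}

\begin{proof}
We use induction on $j$, and suppose that the second alternative of Lemma \ref{lem:alt} holds. Take $\xi=1$. Since $\nu\ge k_j+1\ge j\ell+1$, (\ref{eq:grade}) shows that $\by_0,\ldots,\by_{j-1}$ are defined and have grade at least $\ell+1$. Put $\by=\by_{j-1}$.

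If $k_j\le\nu-2$, then (\ref{eq:bad}) and Proposition \ref{prop:att}(a) with $\omega=1$ give $\Delta((\bA-a\bI)\by)=0$ for all $a\in\F$. If $k_j=\nu-1$, then (\ref{eq:bad}) and Proposition \ref{prop:att}(b) give $\Delta(v(\bA)^{-1}\by)=0$ for all $v\in\cP_\ell$ coprime to $\chi$. Both conclusions contradict Lemma \ref{lem:nonzero}.
\end{proof}

\subsection{Real Shadow Vectors and Degree One}
Lemma \ref{lem:nonzero} is false when $\F=\R$ and $\ell=1$. Here $\Delta(\bu)=\bu^T\bA\bu$, which can vanish on large subspaces. We get around this by varying $\xi$, and by continuing analytically to a complex value of $\xi$ at which the iteration (\ref{eq:mr}) stalls.

\begin{theorem}\label{thm:real}
Let $\chi(0)\ne0$, $n\ge1$, $\F=\R$ and $\ell=1$, and fix a schedule (\ref{eq:sched}) with $J\ge1$. If $\bu^T\bA\bu=0$ for all $\bu\in\cK_{k_1+1}$, then the first minimization never succeeds. Otherwise, all $J$ minimizations succeed for all $\bQ$ outside a thin set.
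\end{theorem}

\begin{proof}
The first claim holds because $\bu_{k_1}=\hr_{k_1}\in\cK_{k_1+1}$. Assume then that $\Delta$ does not vanish identically on $\cK_{k_1+1}$. The polynomials of exact degree $k_1$ with a real root contain a nonempty open subset of $\cP_{k_1}$. So there is an $\omega$ of degree $k_1-1$ such that
\begin{equation}\label{eq:omega}
\Delta\mbox{ does not vanish identically on }\omega(\bA)\cK_2 .
\end{equation}

We use induction on $j$, and suppose that the second alternative of Lemma \ref{lem:alt} holds. For $j=1$ this is impossible, since every $\eta\in\cP_{k_1}$ is attainable. Let $j\ge2$. For a nonzero $\xi\in\omega\cP_1$ and $l\le j-1$, we have
\[
\deg(\phi_l^\xi\,\xi)\le j-1+k_1\le k_j<\nu .
\]
Thus $\by_0,\ldots,\by_{j-1}$ are all defined and nonzero. Put $\rho_l(\xi)=\rho(\by_{l-1})$ for $1\le l\le j-1$. These functions are continuous on $\omega\cP_1\setminus\{0\}$ and are unchanged when $\xi$ is scaled.

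\smallskip
{\it Case 1: $\rho_1,\ldots,\rho_{j-1}$ are all constant.} Then the polynomials $\phi_l^\xi$ do not depend on $\xi$, and $\rho_1\ne0$ by (\ref{eq:omega}). For $1\le l\le j-1$, the function $\rho(\bu)$ has the value $\rho_l$ at every nonzero vector of the plane $\phi_{l-1}^\omega(\bA)\omega(\bA)\cK_2$. That plane contains $\phi_l^\omega(\bA)\omega(\bA)\br_0$, which is the vector $\by_l$ for $\xi=\omega$. For this $\xi$ we therefore have $\rho(\by_l)=\rho_l=\rho(\by_{l-1})$, and so $\rho(\by_{j-1})=\rho_1\ne0$. But $(\omega,\ldots,\omega)$ is attainable, by Proposition \ref{prop:att}(a) or by Proposition \ref{prop:att}(b) with $v=1$. Hence (\ref{eq:bad}) gives $\Delta(\by_{j-1})=0$, a contradiction.

\smallskip
{\it Case 2: some $\rho_m$ with $m\le j-1$ is not constant.} Take the least such $m$. Then $\phi=\phi_{m-1}^\xi$ does not depend on $\xi$. On the plane
\[
\cV=\phi(\bA)\omega(\bA)\cK_2 ,
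\]
the quadratic form $\Gamma$ is positive definite, and $\Delta$ is not a multiple of $\Gamma$.

Extend both forms to complex vectors without conjugation, so that $\Delta(\bu)=\bu^T\bA\bu$ and $\Gamma(\bu)=(\bA\bu)^T\bA\bu$. The complexification of $\cV$ contains a vector $\bu_*\ne{\bf 0}$ with $\Delta(\bu_*)=0$. We claim that $\Gamma(\bu_*)\ne0$. Indeed, the zeros of $\Gamma$ in this complex plane form two distinct conjugate lines. A real quadratic form that vanishes on one of them vanishes on both, and is then a multiple of $\Gamma$.

Choose a real basis $\xi',\xi''$ of $\omega\cP_1$, and put $\xi_t=\xi'+t\xi''$. After scaling $\bu_*$, we may arrange that $\bu_*=\phi(\bA)\xi_{t_*}(\bA)\br_0$ for some $t_*\in\C$. For real $t$, the numbers $\rho_l(t):=\rho_l(\xi_t)$ are rational functions of $t$, and we continue them to $\C$. Then
\begin{equation}\label{eq:stall}
\rho_m,\ldots,\rho_{j-1}\mbox{ have no pole at }t_*\mbox{ and vanish there.}
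\end{equation}
To see this, let $m\le l\le j-1$ and suppose that the claim holds for the indices $m,\ldots,l-1$. Then $\by_{l-1}$ has no pole at $t_*$, and its value there is $\bu_*$. So $\rho_l(t_*)=-\Delta(\bu_*)/\Gamma(\bu_*)=0$.

Suppose that $k_j\le\nu-2$, and let $\eta\in\omega\cP_1$. By (\ref{eq:bad}) and Proposition \ref{prop:att}(a), the rational function $\Delta(\phi_{j-1}^{\xi_t}(\bA)\eta(\bA)\br_0)$ vanishes for all real $t$. By (\ref{eq:stall}), its value at $t_*$ is $\Delta(\phi(\bA)\eta(\bA)\br_0)$. Thus $\Delta=0$ on $\cV$, although $\Delta$ is not a multiple of $\Gamma$ there.

Suppose finally that $k_j=\nu-1$. The polynomials $\xi_t$ with $t$ real span all but one of the lines in $\omega\cP_1$, so $\rho_m(t)$ is not constant. Let $l\le j-1$ be the largest index for which $\rho_l(t)$ is not identically zero. Then $l\ge m$, and (\ref{eq:stall}) shows that $\rho_l(t)$ is not constant. We can therefore choose a real $t$ such that $\rho_l(t)\ne0$ and $v=1+\rho_l(t)\lambda$ is coprime to $\chi$. By the choice of $l$, we have $\phi_{j-1}^{\xi_t}=v\,\phi_{l-1}^{\xi_t}$. Let $\eta\in\cP_{\nu-1}$ satisfy $v\eta\equiv\xi_t\pmod\chi$. Then
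\[
\phi_{j-1}^{\xi_t}(\bA)\eta(\bA)\br_0=\phi_{l-1}^{\xi_t}(\bA)\xi_t(\bA)\br_0=\by_{l-1}.
\]
Now (\ref{eq:bad}) and Proposition \ref{prop:att}(b) give $\Delta(\by_{l-1})=0$. This contradicts $\rho_l(t)\ne0$.
\end{proof}

\subsection{The Two Algorithms}\label{sec:two}
Algorithms 4.1 and 5.1 of \cite{Y} carry out (\ref{eq:proc}) with $\ell=1$ and
\begin{equation}\label{eq:kj}
k_j=(j-1)n+i,\qquad
i=\begin{cases}1&\mbox{for Algorithm 4.1,}\\ n&\mbox{for Algorithm 5.1.}\end{cases}
\end{equation}
They use $\rho_j=\rho(\bu_{k_j})$, and they stop when a residual or a vector $\bu_{k_j}$ is zero.\footnote{In the first cycle of Algorithm 5.1, the quotient on Line 14 stands for an empty sum and is read as zero, as in the preconditioned version in \cite{Y}.} All their iterates lie in $\bx_0+\cK$.

We recall what the derivations in \cite[\S4.2 and \S5.2]{Y} establish. Suppose that $D(\bQ)\ne0$ and that the minimizations performed so far have succeeded. Then the residual in iteration $k$ is $\phi_m(\bA)\hr_k$, where $m$ is the number of indices $j\ge1$ with $k_j\le k$. The divisors are the numbers $\|\bA\bu_{k_j}\|_2^2$, $\rho_j$ and $c_k$, where
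\[
c_k=\bq_{r_n(k+1)}^H\bA\,\varphi(\bA)\hg_k
\]
for a polynomial $\varphi$ of degree $g_n(k+1)$ with leading coefficient $\rho_1\cdots\rho_m$. The lower terms of $\varphi$ contribute nothing, because $\bA\hg_k\perp\cB_k$. So
\begin{equation}\label{eq:ck}
c_k=\rho_1\cdots\rho_m\;\bp_{k+1}^H\bA\hg_k,\qquad 0\le k\le\nu-1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\F=\R$ or $\C$, $\bA\in\F^{N\times N}$ and ${\bf 0}\ne\br_0\in\F^N$. Let $\bQ\in\F^{N\times n}$ be random. Consider Algorithm 4.1 or Algorithm 5.1 of \cite{Y} in exact arithmetic, with the minimizing parameters $\rho_j$ and with $i$ as in (\ref{eq:kj}). The algorithm almost surely finds a solution within $\nu$ iterations, without zero division, if and only if
\begin{enumerate}
\item[(a)] $\chi(0)\ne0$, and
\item[(b)] $\F=\C$, or $\nu\le i$, or $\bu^T\bA\bu\ne0$ for some $\bu\in\cK_{i+1}$.
\end{enumerate}
If (a) or (b) fails, the algorithm does not find a solution for any $\bQ\in\F^{N\times n}$.
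\end{theorem}

\begin{proof}
Assume (a) and (b). Apply Theorem \ref{thm:bicg} with $\cI$ empty, and apply Theorem \ref{thm:even} or Theorem \ref{thm:real} to those indices (\ref{eq:kj}) that are less than $\nu$. There are no such indices if $\nu\le i$. Outside a thin set, we obtain $D(\bQ)\ne0$, and $\bA\bu_{k_j}\ne{\bf 0}$ and $\rho_j\ne0$ whenever $k_j<\nu$. By (\ref{eq:ck}) and Proposition \ref{prop:Y}(b), the numbers $c_0,\ldots,c_{\nu-1}$ are nonzero too. Since $\hr_\nu={\bf 0}$, the algorithm stops with a solution in iteration $\nu$ at the latest. If $\nu=k_j$, it stops at $\bu_{k_j}={\bf 0}$, before $\rho_j$ is formed.

If (a) fails, then $\bx_0+\cK$ contains no solution. Suppose that (a) holds and (b) fails. The residuals formed before the first minimization, including $\bu_i$, lie in $\br_0+\bA\cK_i$. They are nonzero because $i<\nu$. If the algorithm has not broken down earlier, it computes $\rho_1=\rho(\bu_i)=0$ and $\br_i=\bu_i\ne{\bf 0}$. It then divides by $\rho_1$ to form the next direction vector.
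\end{proof}

\noindent{\it Remarks}:
\begin{enumerate}
\item[(i)] Condition (b) can fail for a matrix that is not skew-symmetric, and it can distinguish the two algorithms. Let $\F=\R$,
\[
\bA=\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&1\end{bmatrix},\qquad \br_0={\bf e}_1 .
\]
Then $\det\bA=1$, $\nu=3$, $\cK_2=\spn\{{\bf e}_1,{\bf e}_2\}$ and $\bu^T\bA\bu=u_3^2$. Algorithm 4.1 breaks down for every $n$ and every real $\bQ$. Algorithm 5.1 with $n\ge2$ almost surely succeeds.
\item[(ii)] With a preconditioner ${\bf M}$ applied as in \cite{Y}, the theorem holds with $\bA{\bf M}^{-1}$ in place of $\bA$.
\end{enumerate}

\section{Relations to Some Other Methods}\label{sec:rel}

\begin{enumerate}
\item {\it Relation with BiCGStab.} For $n=1$, both algorithms are mathematically equivalent to BiCGStab \cite[\S6]{Y}. Let $\chi(0)\ne0$. With a random complex shadow vector, BiCGStab then almost surely finds the solution. For a real system and a random real shadow vector, it does so unless $\nu\ge2$ and
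\[
\br_0^T\bA\br_0=\br_0^T(\bA+\bA^T)\bA\br_0=(\bA\br_0)^T\bA(\bA\br_0)=0 .
\]
In particular, $\br_0^T\bA\br_0\ne0$ is sufficient, however indefinite $\bA+\bA^T$ may be.

\item {\it Relation with IDR($n$).} Algorithm 5.1 is an IDR($n$) algorithm \cite[\S6.2]{Y}, so Theorem \ref{thm:main} with $i=n$ settles the question for this member of the family. Sonneveld and van Gijzen \cite{SvG} observed that complex shadow vectors can improve convergence for real problems. Theorem \ref{thm:main} shows that, when $\chi(0)\ne0$, random complex shadow vectors remove the only obstruction to almost sure termination.

\item {\it Relation with BiCGStab($\ell$).} The minimizations of BiCGStab($\ell$) \cite{SF} are those of (\ref{eq:proc}) with $n=1$ and $k_j=j\ell$. Let $\chi(0)\ne0$ and let the shadow vector be random. If it is complex or if $\ell$ is even, then Theorem \ref{thm:even} shows that, almost surely, every minimizing polynomial with $j\ell<\nu$ is unique and has exact degree $\ell$. Thus BiCGStab($2$) has no exceptional real matrices of the kind found above. The parity condition cannot be dropped: for odd $\ell$ and real skew-symmetric $\bA$, the determinant $\Delta(\bu)$ is that of a skew-symmetric matrix of odd order, and is zero for all real $\bu$.
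\end{enumerate}

\section{Implementation Issues}\label{sec:impl}

\subsection{Choice of $\rho$}
Proposition 4.1 of \cite{Y} assumes that $\rho_j\ne0$ and that $-1/\rho_j$ is not an eigenvalue of $\bA$, and noise is added to $\rho_j$ to secure both conditions. Under conditions (a) and (b) of Theorem \ref{thm:main}, no noise is needed. The eigenvalue condition may in fact fail for every $\bQ$ without causing harm. Let $\F=\R$ and $\bA=\bI-{\bf U}$, where ${\bf U}$ is orthogonal and has $-1$, but not $1$, as an eigenvalue. Then $\bu^T\bA\bu=\frac12\|\bA\bu\|_2^2$. So every $\rho_j$ equals $-\frac12$, and $2$ is an eigenvalue of $\bA$. Nevertheless (a) and (b) hold.

\subsection{Choice of the Shadow Vectors}
The experiments in \cite{Y} take $\bq_1=\br_0$ and the other shadow vectors random. By Theorem \ref{thm:bicg} with $\cI=\{1\}$, this choice gives $D(\bQ)\ne0$ almost surely if and only if $\chi(0)\ne0$ and the Hankel matrices
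\[
\big[\br_0^H\bA^{s+t}\br_0\big],\qquad\big[\br_0^H\bA^{s+t+1}\br_0\big],\qquad 0\le s\le g_n(l),\quad 0\le t\le l-1,
\]
have full row rank for $1\le l\le\nu$. This is a real restriction. Let $N>n$ and $\br_0={\bf e}_1$, and let $\bA$ be lower bidiagonal with $1$ on the diagonal and $\frac12$ below it. Then $\bA+\bA^T$ is positive definite and $\nu=N$. However, $\bp_{n+1}=\bA^T{\bf e}_1=\bp_1$, so $D(\bQ)=0$ whatever $\bq_2,\ldots,\bq_n$ are. If $\bq_1$ is random as well, Theorem \ref{thm:main} guarantees success almost surely.

Computed random numbers come from a finite set. The proofs also give a bound in this setting, by the standard argument used for randomized Lanczos algorithms in \cite{EK}.

\begin{corollary}\label{cor:finite}
Assume (a) and (b) of Theorem \ref{thm:main}, and let $J\le\lceil\nu/n\rceil$ be the number of indices (\ref{eq:kj}) that are less than $\nu$. Let the real coordinates of $\bQ$ be independent and uniformly distributed on a set of $M$ real numbers. Then the algorithm, in exact arithmetic, breaks down with probability at most $\nu(\nu+1+3^J)/M$.
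\end{corollary}

\begin{proof}
We clear denominators in (\ref{eq:proc}). Put $\Phi_0=1$ and
\[
\widetilde\bu_j=\det(\hS_{k_j})\,\Phi_{j-1}(\bA)\hr_{k_j},\qquad
\Phi_j=\big(\Gamma(\widetilde\bu_j)-\Delta(\widetilde\bu_j)\lambda\big)\Phi_{j-1}.
\]
These are polynomials in the real coordinates of $\bQ$. The product $D(\bQ)\prod_{j=1}^J\Delta(\widetilde\bu_j)$ is nonzero exactly when $\bQ\in\cG_0$ and all the minimizations succeed. By the proof of Theorem \ref{thm:main}, it is a nonzero polynomial, and there is no breakdown where it does not vanish.

Let $d_0=0$ and $d_j=3d_{j-1}+2k_j$. By induction, $\Phi_j$ has degree at most $d_j$ in the real coordinates, and $\Delta(\widetilde\bu_j)$ has degree at most $d_j-d_{j-1}$. Since $d_J\le\nu3^J$, the product has degree at most $\nu(\nu+1)+\nu3^J$. A nonzero polynomial of degree at most $d$ vanishes at such a random point with probability at most $d/M$ \cite{schwartz}.
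\end{proof}

Thus $O(\nu/n+\log\nu+\log(1/\epsilon))$ random bits per coordinate reduce the breakdown probability to $\epsilon$. Random signs, which are proposed in \cite{Y} to save storage, do not suffice in general: if $\br_0={\bf e}_1+{\bf e}_2$ and $\bq_1$ consists of random signs, then $\det(\hW_1)=0$ with probability $\frac12$.

\section{Concluding Remarks}\label{sec:con}

For random shadow vectors and exact arithmetic, each of the two ML($n$)BiCGStab algorithms either finds a solution almost surely or never finds one. It fails exactly when the affine Krylov space contains no solution, or when the shadow vectors and the system are real and the first minimization step is bound to give $\rho_1=0$. No later step produces a new obstruction.

Three questions are not answered here. First, when some shadow vectors are prescribed, we have characterized only the nonvanishing of the moment determinants, and not the success of the minimization steps. Second, we have no criterion for real shadow vectors and odd $\ell\ge3$. Third, our results concern exact breakdown. They do not bound the size of the divisors, and they do not replace the safeguards against small $\rho_j$ that are used in floating-point arithmetic \cite{SV}.

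\end{document}
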